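\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\CAL}{\mathrm{Cal}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\ind}[1]{\mathbb{I}\left[#1\right]}

\title{The Scope of Truthful Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibration error is truthful if correct reports minimize its expectation at every sample size. Truthful errors are known for predictors that report means or confidences. Predictors also report labels, rankings, top-token probabilities, and quantiles, and each of these has its own notion of calibration. We ask which of these notions can be measured truthfully.

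First, we characterize what truthful errors can detect, for every property of a finite label that is elicited by a semialgebraic loss. A predictor escapes detection exactly when it satisfies the linear equations of the property and matches one calibrated predictor on every proper loss. A single truthful error detects all other predictors. Second, we show that a property with finitely many reports has a truthful, complete, and sound error if and only if it has at most two reports. A truthful audit of the decisions of a $k$-class classifier needs reports of dimension $k-2$, and this dimension suffices. From labels alone, a test for swap regret $\varepsilon$ on $n$ samples must leave a gain of $e^{-O(n\varepsilon^2)}$ from misreporting, which is tight. Third, we show that coverage cannot be measured truthfully. Every truthful error gives the same expected value to a calibrated quantile predictor and to one that never covers the outcome.
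\end{abstract}

\section{Introduction}

A predictor rarely hands over an entire distribution. A classifier returns a label, a language model returns a few tokens with their probabilities, and a risk model returns a quantile. Each output is a \emph{property} of the label distribution. The predictor is calibrated if each report $r$ is the correct value of that property conditioned on $r$ being reported. For a classifier, this means that no relabeling of its outputs improves accuracy, that is, it has no swap regret. For a $90\%$ quantile, it means $90\%$ coverage at every reported value.

An error that is used to compare predictors should not reward them for lying. Haghtalab et al.\ \cite{HQYZ} formalized this as \emph{truthfulness}. The difficulty is to combine it with \emph{completeness} and \emph{soundness}, which ask that the error vanish in the limit on calibrated predictors and on no others. For sequential prediction, the three requirements are incompatible \cite{GHHUW}. For batch evaluation the results so far are positive. Hartline et al.\ \cite{HHW} meet all three for binary probabilities. Lu et al.\ \cite{LWHH} give truthful errors for linear properties and, through a separate correction, for confidence.

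One might expect that every property with a strictly proper loss can be handled in this way. This fails for the most basic multiclass output.

\begin{example}[Swap regret is invisible to truthful errors]\label{ex:intro}
Let the label $y$ be uniform on $\{1,\dots,k\}$ with $k\ge3$, and let the feature reveal $y$. The classifier that always outputs $1$ is calibrated. The classifier that outputs $\max\{y-1,1\}$ is far from calibrated, since relabeling its outputs raises its accuracy from $1/k$ to $1-1/k$. Yet every truthful error for predicted labels has the same expectation on the two classifiers, at every sample size.
\end{example}

Our first contribution is a characterization that explains both the constructions and this failure (Theorem~\ref{thm:main}). A truthful error can check the linear \emph{equations} that a report asserts about the label distribution. Once these hold, it sees only the expected values of proper losses, however it combines the samples. Conversely, we construct one truthful error that detects every violation visible in either of these two ways. This gives truthful, complete, and sound errors for expectiles, ratios of expectations, the mean--variance pair, and the probabilities of the top few labels.

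Our second contribution concerns decisions, whose optimality is a system of \emph{inequalities}. A property with finitely many reports can be measured truthfully only if it has at most two (Theorem~\ref{thm:finite}). We give a tight quantitative version for classification (Theorem~\ref{thm:approx}). We then allow the evaluator to request any richer report. The smallest dimension that supports a truthful audit of a $k$-class classifier is exactly $k-2$ (Theorem~\ref{thm:dimension}), one less than that of the full distribution. The label alone suffices for truthful elicitation, and it also suffices for auditing. The cost comes from requiring both.

Our third contribution treats continuous outcomes. For every level $\tau$, we exhibit a $\tau$-quantile predictor with coverage zero that no truthful error separates in expectation from a calibrated one (Theorem~\ref{thm:quantile}). Truthfulness is assumed only for continuous positive densities, so the result does not rest on atoms or on a convention for ties.

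\subsection{Related Work}

\paragraph{Truthful calibration measures.}
Approximately truthful sequential measures were developed in \cite{HQYZ,QZ}, and Qiao and Zhao \cite{QZ} showed a conflict with decision-theoretic guarantees in that setting. Gokul et al.\ \cite{GHHUW} rule out exact sequential truthfulness by a hybrid argument in which the forecaster reacts to past outcomes. They recover approximate truthfulness by thresholding an error and adding a small proper loss. We also use hybrids and these two devices. Our predictor sees no outcomes, however, and our obstruction comes from the geometry of the property. The closest constructions are those of \cite{HHW,LWHH}. Lemma~\ref{lem:equality} extends their bias--variance argument, using off-diagonal sums as in the unbiased estimators of Widmann et al.\ \cite{WLZ}.

\paragraph{Calibration of properties.}
Calibration for general properties is studied in \cite{GR,NR,DFW}. Noarov and Roth \cite{NR} show, under mild conditions, that a continuous scalar property can be multicalibrated exactly when it is elicitable. Finocchiaro et al.\ \cite{FGK} calibrate discrete properties through continuous intermediate reports. These papers do not address the incentives created by the error.

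\paragraph{Elicitation.}
We use the language of property elicitation \cite{LPS,Gne}. Indifference between reports is a familiar source of constraints on payment rules, for example in multi-task peer prediction \cite{ZYC} and in belief elicitation \cite{PS}. Theorem~\ref{thm:dimension} resembles the bounds of Ramaswamy and Agarwal \cite{RA} on the dimension of convex surrogates, but it assumes no convexity of the error in the report.

\section{Preliminaries}

Until Section~\ref{sec:quantile}, the label set is $\Y=[k]$. We write $\Delta\subset\R^k$ for the simplex, $e_y$ for its vertices, and $\|\cdot\|$ for the Euclidean norm. All losses and measures are bounded Borel functions.

\paragraph{Properties.}
A \emph{property} $\Gamma$ consists of a compact metric space $R$ of reports and nonempty convex \emph{level sets} $\Gamma_r\subseteq\Delta$ that cover $\Delta$, such that the graph $\{(r,p):p\in\Gamma_r\}$ is closed. A report $r$ is \emph{correct} for $p$ if $p\in\Gamma_r$. For classification, $R=[k]$ and $\Gamma_r=\{p:p_r=\max_jp_j\}$.

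We identify a predictor, together with its data distribution, with the joint law $\mu$ of $(r,y)$. Let $q_r$ be the conditional law of $y$ given $r$. The predictor is \emph{calibrated} if $q_r\in\Gamma_r$ almost surely.

\paragraph{Truthfulness.}
A measure $\CAL:R^n\times\Y^n\to\R$ extends multilinearly to vectors $p_i\in\R^k$ by
\[
\CAL(r_{1:n};p_{1:n})=\sum_{y_{1:n}}\CAL(r_{1:n};y_{1:n})\prod_{i=1}^n p_i(y_i).
\]
For $p_i\in\Delta$, this is the expected error under independent labels. The measure is \emph{truthful} if
\[
\CAL(r^*_{1:n};p_{1:n})\le\CAL(r_{1:n};p_{1:n})
\]
for all $r_{1:n}$ whenever each $r_i^*$ is correct for $p_i$. We write $\CAL[\mu]$ for the expected error on $n$ independent samples from $\mu$.

\paragraph{Completeness and soundness.}
A sequence $\{\CAL_n\}$ is \emph{complete} if $\CAL_n[\mu]\to0$ for every calibrated $\mu$. It is \emph{sound} if $\liminf_n\CAL_n[\mu]>0$ for every other $\mu$. We call $\Gamma$ \emph{truthfully measurable} if some sequence of truthful measures is complete and sound.

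\paragraph{Proper losses.}
A \emph{proper loss} is a truthful measure $\ell$ with $n=1$. Its Bayes risk is $L_\ell(p)=\min_r\ell(r,p)$, a Lipschitz function of $p$. Its regret is $\reg_\ell(r,p)=\ell(r,p)-L_\ell(p)$. The loss \emph{elicits} $\Gamma$ if only correct reports have zero regret.

We call $\Gamma$ \emph{regular} if it has a proper loss $\ell$ such that, for each $r$, there are $c_r,m_r>0$ with
\begin{equation}\label{eq:regular}
\reg_\ell(r,p)\ge c_r\operatorname{dist}(p,\Gamma_r)^{m_r}\qquad\text{for all }p\in\Delta.
\end{equation}
No uniformity in $r$ is required. Every property elicited by a semialgebraic loss (one defined by finitely many polynomial inequalities) is regular. This follows from the \L{}ojasiewicz inequality \cite[Corollary~2.6.7]{BCR}: if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $g$ vanishes wherever $f$ does, then $|f|\ge c|g|^m$ for some $c,m>0$.

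\section{What Truthful Errors Can Detect}\label{sec:main}

Let $A_r\subseteq\R^k$ be the linear span of $\Gamma_r$. Passing from $\Gamma_r$ to $A_r$ keeps the equations that the report asserts and drops the inequalities.

\begin{definition}[Apparent calibration]
A predictor $\mu$ is \emph{unbiased} if $q_r\in A_r$ almost surely. Predictors $\mu,\nu$ are \emph{loss-equivalent} if $\ell[\mu]=\ell[\nu]$ for every proper loss $\ell$. A predictor is \emph{apparently calibrated} if it is unbiased and loss-equivalent to some calibrated predictor.
\end{definition}

\begin{theorem}[Characterization]\label{thm:main}
Let $\Gamma$ be a property.
\begin{enumerate}
\item If $\mu$ and $\nu$ are unbiased and loss-equivalent, then $\CAL[\mu]=\CAL[\nu]$ for every truthful measure $\CAL$ on any number of samples.
\item If $\Gamma$ is regular, there are truthful measures $\CAL^\star_n$ with values in $[0,3]$ and a functional $\Phi\ge0$ as follows. On independent samples from any $\mu$, the error $\CAL^\star_n$ converges to $\Phi(\mu)$ almost surely and in expectation. Moreover, $\Phi(\mu)=0$ if and only if $\mu$ is apparently calibrated.
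\end{enumerate}
Hence a regular property is truthfully measurable if and only if all of its apparently calibrated predictors are calibrated.
\end{theorem}

The sequence $\{\CAL_n^\star\}$ is therefore universal: it detects every predictor that any truthful and complete sequence detects. The proofs for this section are in Appendix~\ref{app:main}.

\subsection{Truthful Tests for Equations and Inequalities}

The universal error is a mixture of two kinds of tests. Each adds a proper loss of vanishing weight to a multilinear statistic.

\begin{lemma}[Testing an equation]\label{lem:equality}
Let $\ell$ be proper, let $m\ge2$ be even, and let $V:R\times\Y\to[-1,1]$ be Borel with $|V(r,p)|^m\le\reg_\ell(r,p)$ for all $r\in R$ and $p\in\Delta$. Then
\[
\frac1{n^m}\sum_{i_1,\dots,i_m\ \mathrm{distinct}}\ \prod_{j=1}^mV(r_{i_j},y_{i_j})+\frac{m^2}{n^2}\sum_{i=1}^n\ell(r_i,y_i)
\]
is truthful. It differs from $\big(\frac1n\sum_iV(r_i,y_i)\big)^m$ by at most $m^2(1+\|\ell\|_\infty)/n$.
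\end{lemma}

The errors of \cite{LWHH} have the same shape. Their squared bin sums contain the products of distinct residuals, and the diagonal terms form a proper loss. For confidence, their correction is what makes the diagonal proper.

For $a\in[-1,1]^n$, let $H(a)=\E\big[(\frac1n\sum_i\sigma_i)_+^2\big]$, where the $\sigma_i\in\{\pm1\}$ are independent with means $a_i$.

\begin{lemma}[Testing an inequality between losses]\label{lem:inequality}
Let $\ell,\ell'$ be proper, and suppose that $g=\ell-\ell'$ satisfies $|g|\le1$ and $g(r,p)\le0$ whenever $p\in\Gamma_r$. Then
\[
H\big(g(r_1,y_1),\dots,g(r_n,y_n)\big)+\frac{6}{n^{3/2}}\sum_{i=1}^n(\ell+\ell')(r_i,y_i)
\]
is truthful. It differs from $\big(\frac1n\sum_ig(r_i,y_i)\big)_+^2$ by at most $(1+6\|\ell+\ell'\|_\infty)/\sqrt n$.
\end{lemma}

\subsection{Truthfully Measurable Properties}

Call $\Gamma$ \emph{identifiable} if $\Gamma_r=A_r\cap\Delta$ for all $r$. For such properties, unbiased predictors are calibrated, so Theorem~\ref{thm:main} gives the following.

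\begin{corollary}[Identifiable properties]
Every regular identifiable property is truthfully measurable.
\end{corollary}

This includes linear properties in every dimension, ratios of expectations with positive denominator, expectiles, and the mean--variance pair. Each has a piecewise polynomial eliciting loss.

\paragraph{Top-$t$ probabilities.}
Suppose the report is a set $S$ of $t$ most likely labels with their probabilities $(c_j)_{j\in S}$. The loss $\sum_{j\in S}(c_j^2-2c_j\ind{y=j})$ has expectation $\sum_{j\in S}(c_j-p_j)^2-\sum_{j\in S}p_j^2$. It is thus proper, with regret at least $\sum_{j\in S}(c_j-p_j)^2$. Lemma~\ref{lem:equality} applies with $m=2$ to
\[
V(r,y)=\ind{r\in E,\ j\in S}\,(\ind{y=j}-c_j).
\]
Mix these tests over $j\in[k]$ and over $E$ in a countable generating algebra, as in Appendix~\ref{app:main}. The result is a truthful error that vanishes in the limit exactly when $\Pr[y=j\mid r]=c_j$ for all $j\in S$, almost surely.

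\medskip
Some assumption of elicitability is unavoidable.

\begin{proposition}[Elicitability is necessary]\label{prop:elicitable}
If $\Gamma$ is truthfully measurable, then for every $r$ and $q\notin\Gamma_r$ some proper loss has $\reg_\ell(r,q)>0$. If the measures are continuous in the reports, then a single loss elicits $\Gamma$.
\end{proposition}

Identifiability is not necessary. The next family needs the second kind of test, and it supplies the optimal audit in Section~\ref{sec:decisions}.

\begin{proposition}[The direction of a mean]\label{prop:direction}
Let $\phi:\Y\to\R^d$ satisfy $0\in\operatorname{conv}\phi(\Y)$. The property with reports $\theta\in S^{d-1}$ and level sets $\Gamma_\theta=\{p:\E_p[\phi(y)]\in\R_{\ge0}\theta\}$ is truthfully measurable.
\end{proposition}

\section{Truthful Errors for Classification and Decision Making}\label{sec:decisions}

Ties between reports produce predictors that are apparently calibrated but may be miscalibrated. Proofs for this section appear in Appendix~\ref{app:decisions}.

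\begin{lemma}[Moving mass across a tie]\label{lem:tie}
Let $r\ne r'$ and $p'\in\Gamma_r\cap\Gamma_{r'}$. Let $q\in\Delta$ and $\lambda\in(0,1)$ be such that $p=\lambda q+(1-\lambda)p'\in\Gamma_r$. Then every truthful measure has the same expectation on
\[
\mu=\lambda\,\delta_r\otimes q+(1-\lambda)\,\delta_{r'}\otimes p'
\]
as on the calibrated predictor $\delta_r\otimes p$.
\end{lemma}

\subsection{Finitely Many Reports}

\begin{theorem}[Finite properties]\label{thm:finite}
Suppose $R$ is finite and the level sets have nonempty, pairwise disjoint interiors in the affine hull of $\Delta$. Then $\Gamma$ is truthfully measurable if and only if $|R|\le2$.
\end{theorem}

The theorem covers every finite decision problem, after merging duplicate actions and discarding those that are never uniquely optimal. It also rules out reporting which of three or more intervals contains a binary probability. The convention for ties plays no role here. By continuity in $p_{1:n}$, truthfulness on the interiors of the level sets implies truthfulness everywhere.

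\subsection{The Optimal Gain from Misreporting}

For classification, the \emph{swap regret} of $\mu$ is $\max_{\sigma:[k]\to[k]}\Pr[\sigma(r)=y]-\Pr[r=y]$. An \emph{$\varepsilon$-test} is a measure $T$ with values in $[0,1]$ such that $T[\mu]\le1/3$ when $\mu$ is calibrated and $T[\mu]\ge2/3$ when its swap regret is at least $\varepsilon$. Its \emph{gain} is the supremum of $T(r^*_{1:n};p_{1:n})-T(r_{1:n};p_{1:n})$ over all $p_{1:n}$, all correct $r^*_{1:n}$, and all $r_{1:n}$.

\begin{theorem}[Approximate truthfulness]\label{thm:approx}
There are absolute constants $c,C>0$ such that, for $k\ge3$ and $0<\varepsilon\le1/8$, every $\varepsilon$-test on $n$ samples has gain at least $c\,e^{-Cn\varepsilon^2}$. If $n\ge32k\ln k/\varepsilon^2$, some $\varepsilon$-test has gain at most $e^{-n\varepsilon^2/16}$.
\end{theorem}

In particular, with $O(1/\varepsilon^2)$ samples, misreporting can lower the probability of rejection by a constant, however small $\varepsilon$ is.

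\subsection{The Dimension of a Truthful Audit}

We now let the evaluator design the report. A decision problem has finitely many actions $a$, with cost vectors $c_a\in\R^k$. An action is optimal at $p$ if it minimizes $\langle c_a,p\rangle$.

\begin{definition}[Truthful audit]
A \emph{truthful audit} of a decision problem consists of
\begin{enumerate}
\item a property $\Gamma$ whose report set and graph are semialgebraic;
\item a Borel recommendation $a(r)$ that is optimal throughout $\Gamma_r$; and
\item truthful and complete measures $\CAL_n$ with $\liminf_n\CAL_n[\mu]>0$ whenever $a(r)$ is suboptimal at $q_r$ with positive probability.
\end{enumerate}
Its \emph{dimension} is $\dim R$.
\end{definition}

The audit need not detect all miscalibration. It must only detect when a user who sees the report can improve on the recommendation.

\begin{theorem}[Optimal report dimension]\label{thm:dimension}
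Let $u\in\Delta$ have full support, and suppose that the cost vectors of the actions optimal at $u$ have an affine hull of dimension $\rho\ge1$. Then every truthful audit has dimension at least $\rho-1$. If all actions are optimal at $u$, there is a truthful audit of dimension $\rho-1$.
\end{theorem}

Take $u$ uniform. Then $\rho=k-1$ for classification, for choosing $1\le t<k$ labels to cover $y$, and for ranking the labels with cost equal to the position of $y$. The optimal dimension in all three problems is $k-2$.

\section{Truthful Errors for Quantiles and Coverage}\label{sec:quantile}

Let $\Y=[0,1]$ and $R=(0,1)$, and fix $\tau\in(0,1)$. A bounded Borel measure is \emph{truthful for the $\tau$-quantile} if the true quantiles minimize its expectation whenever the outcomes are independent with continuous positive densities.

Draw a feature $x\sim\mathrm{Unif}(0,1)$ and independent noise $z\sim\mathrm{Unif}[\tau,1]$, and set $y=xz$. Let $\kappa=\tau/\E[1/z]$, so that $0<\kappa<\tau$. Then
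\[
\Pr[y\le\kappa]=\E[\kappa/z]=\tau,\qquad \Pr[y\le\kappa x]=0.
\]
The constant predictor $\kappa$ is calibrated, and the predictor $\kappa x$ never covers the outcome.

\begin{theorem}[Zero coverage is invisible]\label{thm:quantile}
Let $\mu$ be the law of $(\kappa x,y)$ and $\nu$ the law of $(\kappa,y)$. For every $n$, every measure that is truthful for the $\tau$-quantile satisfies $\CAL[\mu]=\CAL[\nu]$. Hence no truthful and complete sequence is sound, even for marginal coverage.
\end{theorem}

Theorem~\ref{thm:main} does not apply directly, because $\mu$ violates the coverage equation. The proof, in Appendix~\ref{app:quantile}, uses distributions concentrated near the report to show that a truthful error cannot check this equation.

\begin{thebibliography}{99}
\small
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{DFW} R.~Derr, J.~Finocchiaro, and R.~C.~Williamson. Three types of calibration with properties and their semantic and formal relationships. arXiv:2504.18395, 2025.
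\bibitem{FGK} J.~Finocchiaro, V.~Ganson, and D.~Khurana. Smoothed elicitation complexity for approximate $\Gamma$-calibration of discrete classification tasks. arXiv:2605.23017, 2026.
\bibitem{Gne} T.~Gneiting. Making and evaluating point forecasts. \emph{J. Amer. Statist. Assoc.}, 2011.
\bibitem{GR} T.~Gneiting and J.~Resin. Regression diagnostics meets forecast evaluation: conditional calibration, reliability diagrams, and coefficient of determination. \emph{Electron. J. Stat.}, 2023.
\bibitem{GHHUW} A.~Gokul, J.~Hartline, L.~Hu, J.~Ullman, and Y.~Wu. Truthful calibration measures for sequential prediction. arXiv:2608.21348, 2026.
\bibitem{HQYZ} N.~Haghtalab, M.~Qiao, K.~Yang, and E.~Zhao. Truthfulness of calibration measures. \emph{NeurIPS}, 2024.
\bibitem{HHW} J.~Hartline, L.~Hu, and Y.~Wu. A perfectly truthful calibration measure. arXiv:2508.13100, 2025.
\bibitem{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.}, 2005.
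\bibitem{LPS} N.~Lambert, D.~Pennock, and Y.~Shoham. Eliciting properties of probability distributions. \emph{EC}, 2008.
\bibitem{LWHH} Y.~Lu, Y.~Wu, J.~Hartline, and L.~Hu. Truthful calibration errors for multi-class prediction. arXiv:2510.06388, 2025.
\bibitem{NR} G.~Noarov and A.~Roth. The statistical scope of multicalibration. \emph{ICML}, 2023.
\bibitem{PS} M.~P\k{e}ski and C.~Stewart. Nondistortionary belief elicitation. arXiv:2506.12167, 2025.
\bibitem{PSW} Y.~Polyanskiy, A.~T.~Suresh, and Y.~Wu. Sample complexity of population recovery. \emph{COLT}, 2017.
\bibitem{QZ} M.~Qiao and E.~Zhao. Truthfulness of decision-theoretic calibration measures. \emph{COLT}, 2025.
\bibitem{RA} H.~G.~Ramaswamy and S.~Agarwal. Convex calibration dimension for multiclass loss matrices. \emph{J. Mach. Learn. Res.}, 2016.
\bibitem{Ran} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
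\bibitem{WLZ} D.~Widmann, F.~Lindsten, and D.~Zachariah. Calibration tests in multi-class classification: a unifying framework. \emph{NeurIPS}, 2019.
\bibitem{ZYC} S.~Zheng, F.-Y.~Yu, and Y.~Chen. The limits of multi-task peer prediction. \emph{EC}, 2021.
\end{thebibliography}

\appendix

\section{Limitations}

The universal error is a countable mixture with an asymptotic guarantee. We claim no running time or sample complexity for it, and we do not characterize properties that fail \eqref{eq:regular}. The impossibility results concern exact truthfulness. For classification, Theorem~\ref{thm:approx} shows that extra samples make the incentive to misreport exponentially small. The dimension bound assumes semialgebraic reports and a user who may condition on the whole report.

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{The Two Tests}

\begin{proof}[Proof of Lemma~\ref{lem:equality}]
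For $v\in[-1,1]^n$, let $\bar v$ be its average and let $U(v)=n^{-m}\sum v_{i_1}\cdots v_{i_m}$, summed over distinct indices. Draw $I_1,\dots,I_m$ independently and uniformly from $[n]$, and let $E$ be the event that two of them coincide. Then $\Pr[E]\le m^2/n$, and by symmetry $E$ is independent of each single $I_j$. The AM--GM inequality gives
\[
|\bar v^m-U(v)|=\Big|\E\Big[\ind{E}\prod_jv_{I_j}\Big]\Big|
\le\E\Big[\ind{E}\frac1m\sum_j|v_{I_j}|^m\Big]
\le\frac{m^2}{n^2}\sum_i|v_i|^m .
\]
This proves the approximation claim.

Now fix $p_{1:n}$ and let $v_i=V(r_i,p_i)$. By independence, the first term of the measure has expectation $U(v)$. Correct reports have zero regret and hence $v=0$. The expected error of $r_{1:n}$ therefore exceeds that of correct reports by
\[
U(v)+\frac{m^2}{n^2}\sum_i\reg_\ell(r_i,p_i)\ge\bar v^m\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inequality}]
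Let $F(t)=t_+^2$ and $D(a)=H(a)-F(\bar a)$. Since $F$ is convex and $F'$ is $2$-Lipschitz, $0\le D(a)\le\operatorname{Var}(\frac1n\sum_i\sigma_i)\le1/n$. This proves the approximation claim.

The function $H$ is affine in each coordinate. With $S=\sum_{j\ne i}\sigma_j$ and an independent $\xi\sim\mathrm{Unif}[-1,1]$,
\[
\partial_iH(a)=\tfrac12\E\Big[F\Big(\frac{S+1}n\Big)-F\Big(\frac{S-1}n\Big)\Big]=\frac1n\E\Big[F'\Big(\frac{S+\xi}n\Big)\Big].
\]
Hence $|\partial_iD|\le2n^{-2}\,\E|S+\xi-n\bar a|\le2n^{-2}(\sqrt n+2)\le6n^{-3/2}$.

Fix $p_{1:n}$, correct reports $r_i^*$, and arbitrary reports $r_i$. Put $a_i^*=g(r_i^*,p_i)\le0$ and $a_i=g(r_i,p_i)$. The first term of the measure has expectations $H(a^*)$ and $H(a)$, respectively. As $F(\bar a^*)=0\le F(\bar a)$,
\[
H(a)-H(a^*)\ge D(a)-D(a^*)\ge-6n^{-3/2}\sum_i|a_i-a_i^*|.
\]
Finally, $|a_i-a_i^*|=|\reg_\ell(r_i,p_i)-\reg_{\ell'}(r_i,p_i)|\le\reg_{\ell+\ell'}(r_i,p_i)$. The second term of the measure thus increases by at least as much as the first decreases.
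\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of part 1]
Change the laws of the samples from $\nu$ to $\mu$ one at a time. When changing sample $j$, condition on the other reports $r_i$. Their labels are then independent, with laws $q_i\in A_{r_i}$ almost surely. Consider
\[
h(s,y)=\CAL(r_{<j},s,r_{>j};\,q_{<j},e_y,q_{>j}).
\]
If every $q_i$ lies in $\Gamma_{r_i}$, truthfulness says that $h$ is a proper loss. In general, each $q_i$ is a finite linear combination of points of $\Gamma_{r_i}$. By multilinearity, $h$ is then a finite linear combination of proper losses, so $h[\mu]=h[\nu]$. Averaging over the other reports shows that this step leaves the expected error unchanged.
\end{proof}

\begin{proof}[Proof of part 2]
We use the Kuratowski--Ryll-Nardzewski selection theorem in Castaing's form: a correspondence between compact metric spaces with closed graph and nonempty values has countably many Borel selections that are dense in each value. It gives a Borel map $\gamma:\Delta\to R$ with $p\in\Gamma_{\gamma(p)}$. Together with Gram--Schmidt orthogonalization, it also shows that the orthogonal projection $\Pi_r$ onto $A_r^\perp$ is Borel in $r$.

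\emph{Tests for unbiasedness.} Take $\ell$ from \eqref{eq:regular} and set
\[
R_j=\{r:\|\Pi_rp\|^{2j}\le j\,\reg_\ell(r,p)\text{ for all }p\in\Delta\}.
\]
These sets are Borel, since a countable dense set of $p$ suffices. They increase to $R$, because $\|\Pi_rp\|\le\min\{1,\operatorname{dist}(p,\Gamma_r)\}$. For $j\ge1$, $b\in[k]$, and $E$ in a countable algebra generating the Borel sets of $R$, let
\[
V(r,y)=\ind{r\in E\cap R_j}\,(\Pi_re_y)_b .
\]
Lemma~\ref{lem:equality} applies with exponent $2j$ and loss $j\ell$. All the numbers $V[\mu]$ vanish if and only if $\Pi_rq_r=0$ almost surely on every $R_j$, that is, if and only if $\mu$ is unbiased.

\emph{Tests for losses.} The space $C(\Delta)$ is separable. We may therefore choose proper losses $\ell_1,\ell_2,\dots$, bounded by $1$, whose Bayes risks $L_j$ are uniformly dense among the Bayes risks of all proper losses bounded by $1$. For each nonzero, finitely supported rational sequence $\alpha$, let
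\[
g_\alpha=\frac{1}{2\|\alpha\|_1}\Big(\sum_j\alpha_j\ell_j-\max_{p\in\Delta}\sum_j\alpha_jL_j(p)\Big).
\]
Proper losses form a convex cone containing the constants, so Lemma~\ref{lem:inequality} applies to $g_\alpha$. If $\mu$ is loss-equivalent to a calibrated $\nu$, then $g_\alpha[\mu]=g_\alpha[\nu]\le0$.

Conversely, suppose that $\mu$ is unbiased and $g_\alpha[\mu]\le0$ for all $\alpha$. By separation, for every $J$ the vector $(\ell_j[\mu])_{j\le J}$ lies in the convex hull of the compact set $\{(L_j(p))_{j\le J}:p\in\Delta\}$. A weak limit point of the corresponding mixing distributions is a law $\pi$ on $\Delta$ with
\[
\ell_j[\mu]=\int L_j\,d\pi\qquad\text{for all }j.
\]
Let $\nu$ be the law of $(\gamma(p),y)$, where $p\sim\pi$ and $y\sim p$. It is calibrated, because level sets are closed and convex. Also $\ell'[\nu]=\int L_{\ell'}\,d\pi$ for every proper $\ell'$.

Fix a proper $\ell'$ bounded by $1$, and choose indices with $L_{j_t}\to L_{\ell'}$ uniformly. Then $\ell_{j_t}(r,q)\to\ell'(r,q)$ for every $q\in\Gamma_r$, and by linearity for every $q\in A_r$. Since $\mu$ is unbiased, dominated convergence gives
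\[
\ell'[\mu]=\lim_t\ell_{j_t}[\mu]=\int L_{\ell'}\,d\pi=\ell'[\nu].
\]
Thus $\mu$ is apparently calibrated.

\emph{Mixing the tests.} Enumerate the tests of both kinds as $T_{t,n}$, $t\ge1$. Let $\Phi_t(\mu)\in[0,1]$ be the corresponding quantity $V[\mu]^{2j}$ or $(g_\alpha[\mu])_+^2$. The two lemmas give constants $C_t\ge1$ with $|T_{t,n}-\Phi_t(\hat\mu_n)|\le C_t/\sqrt n$, where $\hat\mu_n$ is the empirical law. Define
\[
\CAL_n^\star=\frac1{\sqrt n}+\sum_{t\ge1}\frac{T_{t,n}}{2^tC_t},\qquad
\Phi=\sum_{t\ge1}\frac{\Phi_t}{2^tC_t}.
\]
Both series converge uniformly. Hence $\CAL_n^\star$ is truthful, and $\Phi(\hat\mu_n)\le\CAL_n^\star\le\Phi(\hat\mu_n)+2/\sqrt n$. The strong law of large numbers, applied to each $t$, gives $\CAL_n^\star\to\Phi(\mu)$ almost surely, and boundedness gives convergence in expectation. By the previous two steps, $\Phi(\mu)=0$ exactly when $\mu$ is apparently calibrated.
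\end{proof}

The last assertion of the theorem follows: by part 1, every truthful and complete sequence tends to zero on all apparently calibrated predictors, and by part 2, $\CAL_n^\star$ tends to zero on no others.

\subsection{Proofs of Propositions~\ref{prop:elicitable} and~\ref{prop:direction}}

\begin{proof}[Proof of Proposition~\ref{prop:elicitable}]
Suppose that $q\notin\Gamma_r$ and every proper loss has zero regret at $(r,q)$. Fix a truthful $\CAL_n$. We show by induction on $i$ that, whenever the first $i$ labels have law $q$, it is optimal to report $r$ on these samples and any correct reports on the rest.

For $i=0$ this is truthfulness. Given the claim for $i$, fix the first $i$ coordinates at $(r,q)$ and the last $n-i-1$ at correct pairs. The remaining function of coordinate $i+1$ is a proper loss. So $r$ is optimal at $q$ in that coordinate, which proves the claim for $i+1$.

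For $i=n$, the miscalibrated predictor $\delta_r\otimes q$ has the same expected error as a correct constant predictor. This holds for every $n$, contradicting completeness or soundness.

If the measures are continuous, the argument uses only continuous proper losses. Choose a uniformly dense sequence $\ell_j$ among those bounded by $1$. Then $\sum_j2^{-j}\ell_j$ elicits $\Gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:direction}]
The semialgebraic loss $\ell_0(\theta,y)=-\langle\theta,\phi(y)\rangle$ elicits the property, so it is regular.

Let $h\ge0$ be smooth on the sphere, and put $N(z)=\|z\|\,(h(z/\|z\|)+C)$ with $N(0)=0$. For large $C$, the function $N$ is convex. This is clear for $d=1$. For $d\ge2$, its Hessian at a unit vector $\theta$ annihilates $\theta$, and on $\theta^\perp$ equals $C$ times the identity plus a bounded term. So $N$ is convex on segments avoiding $0$, and by continuity on all segments.

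By convexity and homogeneity, $\langle\nabla N(\theta),z\rangle\le N(z)$, with equality on $\R_{\ge0}\theta$. Hence $\ell_h(\theta,y)=-\langle\nabla N(\theta),\phi(y)\rangle$ is proper.

An unbiased $\mu$ has $\E[\phi(y)\mid\theta]=s(\theta)\theta$ for a bounded scalar function $s$, and it is calibrated exactly when $s\ge0$ almost surely. Moreover,
\[
C\ell_0[\mu]-\ell_h[\mu]=\E[s(\theta)h(\theta)].
\]
If $\mu$ is apparently calibrated, this quantity is nonnegative for every smooth $h\ge0$. Thus $s\ge0$ almost surely, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Proofs for Section~\ref{sec:decisions}}\label{app:decisions}

\subsection{Ties and Finite Properties}

\begin{proof}[Proof of Lemma~\ref{lem:tie}]
The vector $q$ is a linear combination of $p,p'\in\Gamma_r$, so $\mu$ is unbiased. Every proper loss has $\ell(r',p')=\ell(r,p')$, so $\ell[\mu]=\ell(r,p)$. Apply part 1 of Theorem~\ref{thm:main}.
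\end{proof}

\begin{proof}[Proof of Example~\ref{ex:intro}]
For classification $A_r=\R^k$, so every predictor is unbiased. Let $z_j=e_1+\dots+e_j$. The reports $1,\dots,j$ are all correct for $z_j/j$. For every proper $\ell$ and $j\ge2$, it follows that $\ell(j-1,e_j)=\ell(j,z_j)-\ell(j-1,z_{j-1})$. Summing,
\[
\ell(1,e_1)+\sum_{j=2}^k\ell(j-1,e_j)=\ell(k,z_k)=\ell(1,z_k).
\]
The two classifiers are thus loss-equivalent, and part 1 of Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
With one report, the zero error works. With two reports, a hyperplane separates the level sets. As they are closed and cover $\Delta$, they are the two sides of this hyperplane. Proposition~\ref{prop:direction} applies with $d=1$.

Now let $\Gamma$ be truthfully measurable with $|R|\ge2$, and fix $r$. A boundary point of $\Gamma_r$ in the interior of $\Delta$ belongs to another level set, since the cover is finite and closed. Lemma~\ref{lem:tie} therefore gives:
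\begin{quote}
$(*)$ A ray from such a boundary point through another point of $\Gamma_r$ stays in $\Gamma_r$ for as long as it stays in $\Delta$.
\end{quote}
Such a boundary point $p'$ exists, because the interior of $\Delta$ is connected. By $(*)$, $\Gamma_r=\Delta\cap(p'+K)$ for a closed convex cone $K\subsetneq\mathbf 1^\perp$ with nonempty interior.

Let $0\ne v\in\partial K$. For small $t>0$, applying $(*)$ to the ray from $p'+tv$ through $p'$ gives $-v\in K$. So $\partial K$ lies in the proper subspace $K\cap(-K)$. The complement of this subspace meets both the interior and the exterior of $K$ but not $\partial K$, and is therefore disconnected. The subspace is thus a hyperplane, and $K$ is a half-space.

Hence every level set is the intersection of $\Delta$ with a half-space. Another level set contains $p'$, and its interior is disjoint from that of $\Gamma_r$. It must be the opposite half-space. The two cover $\Delta$, which leaves no room for a third.
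\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

The lower bound uses analytic continuation, a method used for statistical lower bounds in, e.g., \cite{PSW}. We need the following case of the two-constants theorem \cite[Section~4.3]{Ran}. There is an absolute constant $\omega\in(0,1)$ such that any polynomial with $|f|\le M$ on the closed unit disc and $|f|\le\gamma$ on $[-1,0]$ satisfies $|f(1/2)|\le\gamma^\omega M^{1-\omega}$. Here $\omega$ is the harmonic measure of the slit $[-1,0]$ in the slit disc, seen from $1/2$.

\begin{proof}
Let $T$ be an $\varepsilon$-test with gain $\gamma$. Using only the first three labels, define
\[
\nu_s=\delta_1\otimes\big(\tfrac16-s,\tfrac16-s,\tfrac16\big)+\delta_2\otimes\big(\tfrac14+s,\tfrac14+s,0\big).
\]
Then $P(s)=T[\nu_s]$ is a polynomial in $s$. The predictor $\nu_0$ is calibrated and $\nu_\varepsilon$ has swap regret $\varepsilon$, so $P(\varepsilon)-P(0)\ge1/3$.

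For $s\in[-1/4,0]$, we can sample from $\nu_s$ as follows. With probability $1/2$, the label is uniform on $\{1,2,3\}$ and the report is $1$. Otherwise the label is uniform on $\{1,2\}$, and independently the report is $1$ with probability $-4s$ and $2$ with the remaining probability. All reports are correct, and the label distributions do not depend on $s$. Hence $|P(s)-P(0)|\le\gamma$.

For complex $s$, the Cauchy--Schwarz inequality on the five atoms gives
\[
\Big(\sum_{r,y}|\nu_s(r,y)|\Big)^2\le\sum_{r,y}\frac{|\nu_s(r,y)|^2}{\nu_0(r,y)}=1+20|s|^2,
\]
so $|P(s)|\le e^{10n|s|^2}$. Apply the two-constants theorem to $f(\zeta)=P(2\varepsilon\zeta)-P(0)$ with $M=2e^{40n\varepsilon^2}$. This yields $\gamma\ge(6e^{40n\varepsilon^2})^{-1/\omega}$.

For the upper bound, let $T$ indicate that the empirical swap regret is at least $\varepsilon/2$. Under correct reports, or under a calibrated predictor, the variables $\ind{\sigma(r_i)=y_i}-\ind{r_i=y_i}\in[-1,1]$ are independent with nonpositive means for each $\sigma$. By Hoeffding's inequality, $\E[T]\le k^ke^{-n\varepsilon^2/8}\le e^{-n\varepsilon^2/16}\le1/3$. Since $T\ge0$, the gain is at most $e^{-n\varepsilon^2/16}$. If the swap regret is at least $\varepsilon$, the same inequality for the best $\sigma$ gives $\E[T]\ge1-e^{-n\varepsilon^2/8}\ge2/3$.
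\end{proof}

\subsection{Proof of Theorem~\ref{thm:dimension}}

We use the following facts about semialgebraic sets and maps \cite[Section~2.8, Theorems~9.2.1 and~9.3.2]{BCR}.
\begin{itemize}
\item Images do not increase dimension, and injections and closures preserve it. A set that projects onto a $d$-dimensional set, with all fibers of dimension at least $d'$, has dimension at least $d+d'$.
\item A compact set has a finite triangulation in which finitely many prescribed subsets are unions of open simplices.
\item (Hardt's theorem.) The image of a continuous map $f$ has a finite semialgebraic partition such that, for each piece $V$ and $r\in V$, the set $f^{-1}(V)$ is homeomorphic to $V\times f^{-1}(r)$, with $f$ corresponding to the projection.
\end{itemize}

\begin{proof}[Proof of the upper bound]
Let the coordinates of $\phi:\Y\to\R^\rho$ form a basis of the span of the differences $c_a-c_b$. All actions tie at $u$, so $\E_u[\phi(y)]=0$. The optimal actions at $p$ depend only on the direction of $\E_p[\phi(y)]$, and all actions are optimal when this vector is zero. Recommend the first optimal action for each direction. Proposition~\ref{prop:direction} then gives a truthful audit with reports in $S^{\rho-1}$.
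\end{proof}

\begin{proof}[Proof of the lower bound]
Suppose that a truthful audit has $\dim R\le\rho-2$. We show that the set of ties near $u$ must be both small and large.

\emph{Step 1: a slice on which decision regions are pointed.}
Let $\mathcal A$ be the set of actions optimal at $u$. The functionals $\langle c_a-c_b,\cdot\rangle$ with $a,b\in\mathcal A$ vanish at $u$ and have rank $\rho$. Since $\R^k=\R u\oplus\mathbf 1^\perp$, there is a $\rho$-dimensional subspace $W\subseteq\mathbf 1^\perp$ on which they have no common nonzero root. For each $a\in\mathcal A$,
\[
\|w\|_a=\max_{b\in\mathcal A}|\langle c_a-c_b,w\rangle|
\]
is then a norm on $W$. Let $B_\delta\subset W$ be the open ball of radius $\delta$ about $0$, and let $F_r=\{w\in W:u+w\in\Gamma_r\}$.

If $a\in\mathcal A$ is optimal at both points $u+w\pm v$, where $v,w\in W$, then $\langle c_a-c_b,w\pm v\rangle\le0$ for all $b\in\mathcal A$. This gives $\|v\|_a\le\|w\|_a$, and so $\|v\|\le M\|w\|$ for a constant $M$. Points of $u+W$ near $u$ lie in $\Delta$, and only actions of $\mathcal A$ are optimal there. Consequently, for all sufficiently small $\delta$,
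\begin{equation}\label{eq:pointed}
\text{no action is optimal at both points $u+w\pm v$ when $w\in B_\delta$, $v\in W$, $\|v\|=M\delta$.}
\end{equation}

\emph{Step 2: there are few ties.}
Let $T$ be the set of points of $B_\delta$ that lie in at least two sets $F_r$. Suppose that some $F_r$ contains two distinct points $w,w'\in T$. The action $a(r)$ is optimal on the segment between $u+w$ and $u+w'$. Apply Lemma~\ref{lem:tie} with either endpoint as $p'$ and the other as $p$. The definition of an audit then forces $a(r)$ to be optimal on the whole line through these points, within $\Delta$. This contradicts \eqref{eq:pointed}.

Each $F_r$ therefore contains at most one point of $T$. So $T$ is a semialgebraic image of a subset of $R$, and
\begin{equation}\label{eq:few}
\dim\overline T\le\dim R\le\rho-2.
\end{equation}

\emph{Step 3: generic level sets can end only in $\overline T$.}
The set $N=B_\delta\setminus\overline T$ is open and dense in $B_\delta$. Let $f:N\to R$ give the unique correct report. It is semialgebraic, and it is continuous because the graph of $\Gamma$ is closed and $R$ is compact. The integer $\dim f(N\cap B_\eta)$ is monotone in $\eta$. After shrinking $\delta$, it has the same value $d\le\rho-2$ for all $0<\eta\le\delta$. Fix $\eta=\delta/(M+1)$.

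Triangulate $R$ compatibly with $f(N)$, with $f(N\cap B_\eta)$, and with a Hardt partition for $f$. Choose an open $d$-simplex $V\subseteq f(N\cap B_\eta)$. It has the largest dimension in $f(N)$, so it meets the closure of no other simplex of $f(N)$. Thus $V$ is open in $f(N)$, and $f^{-1}(V)$ is open in $W$.

Fix $r\in V$, and let $\partial F_r$ be the relative boundary of the compact convex set $F_r$. The open set $f^{-1}(V)$ is homeomorphic to $V\times(F_r\cap N)$. This is a topological manifold of dimension $d+\dim F_r$ with boundary $V\times(\partial F_r\cap N)$. By invariance of domain,
\[
\dim F_r=\rho-d\ge2\qquad\text{and}\qquad\partial F_r\cap B_\delta\subseteq\overline T.
\]

\emph{Step 4: there are many ties.}
Since $F_r$ meets the open ball $B_\eta$, it has a relative interior point $w\in B_\eta$. The action $a(r)$ is optimal throughout $u+F_r$. By \eqref{eq:pointed} with radius $\eta$, every line through $w$ in the affine hull of $F_r$ meets $\partial F_r$ within distance $M\eta$ of $w$, and hence inside $B_\delta$. These lines form a projective space of dimension $\rho-d-1$, so
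\[
\dim(\partial F_r\cap B_\delta)\ge\rho-d-1\ge1.
\]
Removing the at most one point of $F_r\cap T$ preserves this bound. The semialgebraic set
\[
\Sigma=\{(r,w):r\in V,\ w\in F_r\cap B_\delta\cap(\overline T\setminus T)\}
\]
thus has dimension at least $d+(\rho-d-1)=\rho-1$. Points of $B_\delta\setminus T$ have a unique report, so $(r,w)\mapsto w$ injects $\Sigma$ into $\overline T$. This contradicts \eqref{eq:few}.
\end{proof}

\section{Proof of Theorem~\ref{thm:quantile}}\label{app:quantile}

Assume $|\CAL|\le1$. Call a pair $(r,P)$ \emph{correct} if $P$ is absolutely continuous and $P[0,r]=\tau$. Such a $P$ is a total-variation limit of laws with continuous positive densities and the same quantile $r$. To see this, approximate its density separately on $(0,r)$ and $(r,1)$ by continuous compactly supported functions of the same mass. Then mix in a little of a fixed continuous positive density with quantile $r$. Truthfulness therefore holds at all correct pairs.

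In this appendix, a \emph{proper loss} is a Borel function $\ell$ with $|\ell|\le1$ such that $\ell(r,P)\le\ell(s,P)$ for all $s$ and all correct $(r,P)$. Call a law on $R\times\Y$ \emph{honest} if it is a mixture of laws $\delta_r\otimes P$ with $(r,P)$ correct. Integrating some coordinates of $\CAL$ against honest laws leaves a truthful measure bounded by $1$. If one coordinate remains, it is a proper loss. Constants in $O(\cdot)$ depend only on $n$ and $\tau$.

\paragraph{Step 1: proper losses have bounded variation.}
We claim that each proper $\ell$ has a nondecreasing $G:(0,1)\to\R$, with total increase at most $4$, such that
\begin{equation}\label{eq:bv}
|\ell(s,P)-\ell(r,P)|\le|G(s)-G(r)|\qquad\text{for all absolutely continuous laws }P.
\end{equation}
This is a weak form of the classical description of quantile losses (see \cite{Gne}). We prove it directly to avoid smoothness assumptions.

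For $r<s$, let $h=\ell(s,\cdot)-\ell(r,\cdot)$, and consider absolutely continuous laws $P=\tau P_1+(1-\tau)P_2$. If $P_1$ is supported on $[0,r]$ and $P_2$ on $[s,1]$, both reports are correct and $\E_P[h]=0$. Varying $P_1$ and $P_2$ shows that, for some $c=c(r,s)$,
\[
h=(1-\tau)c\ \text{ a.e.\ on }[0,r],\qquad h=-\tau c\ \text{ a.e.\ on }[s,1].
\]
If $P_1$ is supported on $[r,s]$ and $P_2$ on $[s,1]$, then $s$ is correct. This gives $h\le(1-\tau)c$ a.e.\ on $[r,s]$. If $P_1$ is supported on $[0,r]$ and $P_2$ on $[r,s]$, then $r$ is correct. This gives $h\ge-\tau c$ a.e.\ on $[r,s]$. Hence $c\ge0$ and $|h|\le c$ a.e.

Now $c$ is the a.e.\ value of $h$ near $0$ minus its a.e.\ value near $1$. So $c\le4$, and $c(r,s)+c(s,t)=c(r,t)$ for $r<s<t$. We may thus write $c(r,s)=G(s)-G(r)$, which proves \eqref{eq:bv}.

Extend $G$ to $\R$ by its limits. Let $r\sim\mathrm{Unif}(0,\kappa)$, and let $s$ and an absolutely continuous $P$ be jointly distributed with $r$ so that $|s-r|\le\delta$. Then
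\begin{equation}\label{eq:shift}
\E\,|\ell(s,P)-\ell(r,P)|\le\frac1\kappa\int_\R\big(G(t+\delta)-G(t-\delta)\big)\,dt\le\frac{8\delta}\kappa .
\end{equation}

\paragraph{Step 2: the two predictors are loss-equivalent.}
This step is a continuous form of the follow-the-leader telescoping argument \cite{KV}. Let $Q_x=\mathrm{Unif}[\tau x,x]$ be the law of $y$ given $x$, and let $M_t=\int_0^tQ_x\,dx$. Then $M_t/t$ is the law of $ty$, for which $\kappa t$ is correct. Put $\psi(t)=\ell(\kappa t,M_t)$. For $0<t<t'\le1$, properness gives
\[
\ell(\kappa t',M_{t'}-M_t)\le\psi(t')-\psi(t)\le\ell(\kappa t,M_{t'}-M_t).
\]
By \eqref{eq:bv}, both bounds are within $(t'-t)(G(\kappa t')-G(\kappa t))$ of $\int_t^{t'}\ell(\kappa x,Q_x)\,dx$. Sum over a partition of $[t_0,1]$, and let the mesh and then $t_0$ tend to zero. Since $|\psi(t_0)|\le t_0$,
\begin{equation}\label{eq:equiv}
\ell[\nu]=\psi(1)=\int_0^1\ell(\kappa x,Q_x)\,dx=\ell[\mu].
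\end{equation}

\paragraph{Step 3: nearly correct reports have nearly optimal error.}
Fix $\delta\in(0,1)$ with $(1+\delta)\kappa<1$. For $r\in(0,\kappa)$, let $U_r$ be uniform on $[(1-\delta)r,r]$, and let $U_r'$ be uniform on $[r,(1+\delta)r]$. Define
\begin{align*}
S_r&=\tau U_r+(1-\tau)U'_r,\\
P_r^+&=\tau S_r+(1-\tau)Q_{r/\kappa},\\
P_r^-&=(2\tau-\tau^2)U_r+(1-\tau)^2U_r'.
\end{align*}
The law $Q_{r/\kappa}$ is supported above $r$, so $P_r^+[0,r]=\tau^2$. Hence $r$ is correct for both $S_r$ and $(P_r^++P_r^-)/2$. Each of $P_r^\pm$ has no mass below $(1-\delta)r$ and has mass at least $\tau$ up to $(1+\delta)r$. Its least $\tau$-quantile $s_r^\pm$ is therefore within $\delta$ of $r$.

Draw $r\sim\mathrm{Unif}(0,\kappa)$ and an independent uniform sign $\sigma$. Define the laws
\begin{gather*}
\alpha=\E[\delta_r\otimes P_r^+],\qquad\alpha^*=\E[\delta_{s_r^+}\otimes P_r^+],\qquad\beta=\E[\delta_r\otimes S_r],\\
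\zeta=\E[\delta_r\otimes P_r^\sigma],\qquad\zeta^*=\E[\delta_{s_r^\sigma}\otimes P_r^\sigma].
\end{gather*}
The laws $\alpha^*,\beta,\zeta,\zeta^*$ are honest.

Let $T$ be a truthful measure on $j\le n$ samples with $|T|\le1$. Replace $\zeta$ by $\zeta^*$ one coordinate at a time. Each step compares the two laws under a proper loss, so \eqref{eq:shift} gives $T[\zeta]-T[\zeta^*]\le8j\delta/\kappa$. On the other hand, with independent $r_i\sim\mathrm{Unif}(0,\kappa)$,
\[
T[\zeta]-T[\zeta^*]=2^{-j}\sum_{\sigma\in\{\pm\}^j}\E\Big[T\big((r_i)_i;(P_{r_i}^{\sigma_i})_i\big)-T\big((s_{r_i}^{\sigma_i})_i;(P_{r_i}^{\sigma_i})_i\big)\Big].
\]
Every summand is nonnegative by truthfulness. Keeping only the summand with all signs positive yields
\begin{equation}\label{eq:near}
0\le T[\alpha]-T[\alpha^*]\le2^j\cdot8j\delta/\kappa .
\end{equation}

\paragraph{Step 4: extrapolation.}
We have $\mu=(\alpha-\tau\beta)/(1-\tau)$. Define the signed measure
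\[
\mu_\delta=(\alpha^*-\tau\beta)/(1-\tau),
\]
and let $\CAL[\mu_\delta]$ be the integral of $\CAL$ against its $n$-fold product. Expand both $\CAL[\mu]$ and $\CAL[\mu_\delta]$ multilinearly. In each pair of matching terms, integrate out the coordinates that carry $\beta$ and apply \eqref{eq:near} to the rest. This gives
\[
|\CAL[\mu]-\CAL[\mu_\delta]|=O(\delta).
\]
Next, \eqref{eq:equiv} and \eqref{eq:shift} show that every proper loss satisfies
\[
|\ell[\mu_\delta]-\ell[\nu]|=\frac{|\ell[\alpha^*]-\ell[\alpha]|}{1-\tau}\le\frac{8\delta}{\kappa(1-\tau)} .
\]
Replace $\mu_\delta$ by $\nu$ one coordinate at a time. The laws $\alpha^*,\beta,\nu$ are honest. At each step, integrating out the other coordinates therefore gives a linear combination of proper losses, with total absolute weight at most $((1+\tau)/(1-\tau))^{n-1}$. Hence $|\CAL[\mu_\delta]-\CAL[\nu]|=O(\delta)$.

Thus $|\CAL[\mu]-\CAL[\nu]|=O(\delta)$. The left side does not depend on $\delta$, so it is zero. \qed

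\end{document}
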